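# When Does Robust Adversarial RL Solve Risk-Sensitive RL? A Converse in the Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning (RSRL) with exponential utility can be approached by training against a hypothetical adversary that shifts the noise. In the linear-quadratic (LQ) setting with Gaussian noise, the equilibrium of the resulting zero-sum game is an optimal risk-sensitive policy. We determine the noise distributions for which this remains true. Suppose that the state matrix is invertible, and consider an affine policy whose cost stays finite at a slightly larger risk level. We prove that it is optimal among all policies if and only if it is the equilibrium policy and the noise is Gaussian in every direction in which the equilibrium adversary responds to a control. No density is assumed. It follows that affine policies are never optimal under bounded noise. For a controllable system with non-Gaussian noise, the criterion holds at only finitely many risk levels, and we show that such exceptional levels exist. We also give a system in which every affine policy has infinite cost, although the game is solvable and the optimal cost is finite.

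## 1 Introduction

Exponential utility is a standard way to make an agent account for rare and costly trajectories. It is awkward for policy optimization, because the objective is not the expectation of an additive cost. Zhang, Yang and Wang (2021) address this in the LQ setting by passing from RSRL to robust adversarial RL (RARL). Entropy duality introduces an adversary that may change the noise distribution, and they restrict this adversary to translations of Gaussian noise. They then apply a nested actor-critic algorithm to the resulting zero-sum LQ game.

The restriction has a notable side effect. The payoff of a pair of linear policies in the game depends on the noise only through its covariance, whereas the risk-sensitive cost depends on the whole distribution. The game can therefore be set up for any noise, and its payoff gives no warning if the equilibrium solves the wrong problem. This raises the following question.

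*For which noise distributions does an LQ game yield an optimal policy for RSRL?*

Gaussian noise is sufficient by the theorem of Jacobson (1973). One might expect it to be necessary whenever the system is controllable. This is false, and the correct condition involves the adversary's equilibrium strategy.

There are two obstacles to a converse. First, when there are fewer inputs than states, a linear optimal policy constrains only some derivatives of the value function, which need not be quadratic. Second, average-cost optimality constrains a policy only on the states that it keeps visiting. Under discrete noise, these may form a Cantor set.

**Main Contribution.** We give a necessary and sufficient condition for the optimality of an affine policy (Theorem 4.1). It is an inclusion between two subspaces, one computed from the Riccati equation of the game and one determined by the noise. The key step is to propagate Gaussian directions along the equilibrium dynamics by Cramér's decomposition theorem. We deduce that, for a controllable system, optimality at infinitely many risk levels forces the noise to be Gaussian (Corollary 4.2). One level does not force this (Proposition 4.3), and the loss from the reduction can be infinite (Proposition 4.4).

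**Related Work.** The connection between exponential utility, LQ games, and $\mathcal H_\infty$ control was developed for Gaussian noise by Jacobson (1973), Whittle (1981), and Glover and Doyle (1988). It underlies the policy optimization results of Zhang, Hu and Başar (2019) and Zhang, Yang and Wang (2021). Jang (2026) shows that the optimal gain is unchanged by Gaussian input randomization.

Beyond Gaussian noise, affine policies are known to be optimal for other criteria. Examples are predictive-variance constraints (Tsiamis et al., 2020) and distributionally robust control (Taşkesen et al., 2025). Tsiamis et al. also insert the covariance of non-Gaussian noise into Jacobson's controller as a heuristic baseline. To our knowledge, the distributions for which that controller is optimal have not been characterized.

The closest converses concern estimation and two-stage problems. Linearity of an optimal estimator often forces Gaussianity (Kagan et al., 1973; Barnes et al., 2023). Etesami and Touri (2026) exclude affine optimal first controllers in Witsenhausen's problem with an atomless non-Gaussian initial state. Our problem has an infinite horizon and admits partly non-Gaussian solutions.

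We borrow the multiplicative Bellman equation and its twisted chain from risk-sensitive control (Borkar and Meyn, 2002). We construct them directly, since our chains need not be irreducible. The splitting of a distribution into Gaussian and non-Gaussian parts is familiar from non-Gaussian component analysis (Blanchard et al., 2006).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\partial_s f=s^\top\nabla f$. Gaussian variables may be degenerate. The symbol $c_0$ denotes a positive constant that may change between occurrences, but does not depend on the state or the horizon.

## 2 Background

### 2.1 RSRL with General Noise

Consider the system and cost
$$x_{t+1}=Ax_t+Bu_t+e_t,\qquad c(x,u)=x^\top Qx+u^\top Ru,$$
where $x_t\in\mathbb R^d$, $B\neq0$, and $Q,R\succ0$. The $e_t$ are independent copies of a vector $e$ with law $\mu$. The initial state is $0$, except under $\mathbb E_x$, where it is $x$. A policy may be randomized and may depend on the whole history. Its cost at risk level $\theta>0$ is
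$$J_\theta(\pi)=\limsup_{T\to\infty}\frac{2}{\theta T}\log\mathbb E\exp\Big(\frac\theta2\sum_{t<T}c(x_t,u_t)\Big).$$
A policy is *optimal* if it minimizes $J_\theta$ over all policies. The following assumption is in force throughout.

**Assumption 2.1.** The noise has mean zero and covariance $\Psi\succ0$, and $\mathbb E\exp(\epsilon|e|^2)<\infty$ for some $\epsilon>0$. The matrix $A$ is invertible.

Without the exponential moment, every policy has infinite cost. Invertibility holds for every exactly sampled continuous-time system. It cannot be dropped, since for $A=0$ the policy $u=0$ is optimal under every symmetric noise.

**Definition 2.2.** An affine policy $\pi(x)=-Kx+k$ is *admissible* at $\theta$ if $\rho(A-BK)<1$ and $J_{\theta'}(\pi)<\infty$ for some $\theta'>\theta$.

An affine policy with $\rho(A-BK)\ge1$ has infinite cost, because its state variance diverges. Among affine policies with finite cost, the definition thus excludes only those that sit exactly at their own breakdown level.

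### 2.2 Zero-Sum LQ Game

In RARL, an adversary adds $Cv_t$ to the next state, and the agent pays $c(x_t,u_t)-|v_t|^2/\theta$. Let $\Phi=CC^\top$. Up to normalization, the game of Zhang, Yang and Wang (2021) is the case $\Phi=\Psi$.

We call the game *solvable* at $\theta\ge0$ if there is a $P\succ0$ with $P^{-1}\succ\theta\Phi$ such that
$$M=(P^{-1}-\theta\Phi)^{-1},\qquad K^*=(R+B^\top MB)^{-1}B^\top MA,\qquad H=P^{-1}M(A-BK^*)$$
satisfy
$$P=Q+A^\top PH,\qquad \rho(H)<1.\tag{2.1}$$
This is the generalized algebraic Riccati equation. The agent's equilibrium policy is $u=-K^*x$, and $H$ is the closed-loop matrix at equilibrium. The definitions give
$$P^{-1}M=I+\theta\Phi M,\qquad RK^*=B^\top PH.\tag{2.2}$$

For a stabilizing $K$, let $\gamma(K)$ be the least constant such that
$$\sum_{t<T}c(\xi_t,-K\xi_t)\le\gamma(K)\sum_{t<T}|v_t|^2$$
for all $T$, whenever $\xi_0=0$ and $\xi_{t+1}=(A-BK)\xi_t+Cv_t$. We use the state-feedback $\mathcal H_\infty$ theorem in the following form.

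**Lemma 2.3** (de Souza and Xie, 1992; Başar and Bernhard, 2008, Chapter 3)**.** The game is solvable if and only if $\theta\gamma(K)<1$ for some stabilizing $K$. In that case, $K^*$ is such a gain.

## 3 Gaussian Directions and Policy Evaluation

### 3.1 Two Subspaces

Let $\Lambda(\tau)=\log\mathbb E\exp(\tau^\top e)$. The *Gaussian subspace* of the noise is
$$\mathcal G=\{p:\ \partial_p\Lambda(\tau)=\tau^\top\Psi p\ \text{ for all }\tau\}.$$
Equivalently, $p^\top e$ is Gaussian and independent of the residual from linearly regressing $e$ on $p^\top e$. Thus $\mathcal G=\mathbb R^d$ exactly when $\mu$ is Gaussian, and $\mathcal G=\{0\}$ for bounded noise. Comparing moment generating functions gives the shift formula
$$\mathbb Ef(e+\Psi p)=\mathbb E\big[f(e)\exp(p^\top e-p^\top\Psi p/2)\big],\qquad p\in\mathcal G,\ f\ge0.\tag{3.1}$$

Let the columns of $N$ be a basis of $\mathcal G$ with $N^\top\Psi N=I$. The Gaussian part $\Psi NN^\top e$ of the noise has covariance $\Psi_{\mathcal G}=\Psi NN^\top\Psi$, which is zero if $\mathcal G=\{0\}$. Note that $\Psi_{\mathcal G}p=\Psi p$ for $p\in\mathcal G$.

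The second subspace comes from a solvable game. Suppose that the agent displaces the state once by $b\in\operatorname{range}B$, the adversary responds optimally, and both then follow the equilibrium. The state changes by $\xi_t$ and the adversary's push changes by $\theta\Phi p_t$, where
$$\xi_t=H^{t-1}P^{-1}Mb,\qquad p_t=P\xi_t,\qquad t\ge1.\tag{3.2}$$
The *response subspace* is the span of all these $p_t$:
$$\mathcal R=\sum_{j=0}^{d-1}\operatorname{range}\big(PH^jP^{-1}MB\big).$$

### 3.2 Risk-Sensitive Policy Evaluation

Replacing $(Q,R,\theta)$ by $(\theta Q,\theta R,1)$ preserves optimality, admissibility, $K^*$, and $\mathcal R$. We therefore take $\theta=1$ in this subsection. Fix an admissible policy $\pi(x)=-Kx+k$, and put
$$F=A-BK,\qquad y(x)=Fx+Bk,\qquad \ell(x)=\tfrac12c(x,\pi(x)).$$

Let $\mathcal M$ be the class of everywhere finite functions $x\mapsto\int\exp(x^\top z)\,\nu(dz)$, where $\nu$ is a nonzero positive measure. Its members are log-convex and analytic, and it contains the exponential of every convex quadratic. It is closed under products and affine substitutions. It is also closed under positive mixtures and pointwise limits, provided these are finite and positive everywhere.

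**Proposition 3.1** (Policy Evaluation)**.** Let $\lambda=J_1(\pi)/2$. There are functions $V,W$ with $\exp V,\exp W\in\mathcal M$ such that
$$V(x)+\lambda=\ell(x)+W(y(x)),\qquad W(y)=\log\mathbb E\exp V(y+e).\tag{3.3}$$
Moreover, $|V(x)|+|\nabla V(x)|^2\le c_0(1+|x|^2)$.

Let $\kappa_y$ be the law of $y+e$ after reweighting by $\exp(V(y+e)-W(y))$. Let $\widetilde{\mathbb E}$ refer to the *twisted chain* $x_{t+1}\sim\kappa_{y(x_t)}$. Then
$$\int\nabla V\,d\kappa_y=\nabla W(y),\qquad \sum_{t<T}\widetilde{\mathbb E}_x|x_t|^2\le c_0(1+|x|^2+T).\tag{3.4}$$

**Proposition 3.2** (Optimality Criterion)**.** The policy $\pi$ is optimal if and only if
$$\psi(x):=R\pi(x)+B^\top\nabla W(y(x))=0\quad\text{for every }x\in\mathbb R^d.$$
In that case, $F$ is invertible.

Both propositions are proved in §B.

## 4 Main Results

**Theorem 4.1** (Exactness of the Reduction)**.** Let $\pi(x)=-Kx+k$ be admissible at $\theta$.

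(i) The game with $\Phi=\Psi_{\mathcal G}$ is solvable at $\theta$.

(ii) Take $\Phi=\Psi_{\mathcal G}$, or take $\Phi=\Psi$ if that game is solvable. Then $\pi$ is optimal if and only if
$$K=K^*,\qquad k=0,\qquad\text{and}\qquad \mathcal R\subseteq\mathcal G.$$

*Proof.* The proof is in §A.1. □

The game is therefore complete in the following sense: whenever an admissible affine policy is optimal, the game finds it. If the inclusion fails, no redesign of the adversary's input matrix or quadratic penalty can produce an admissible optimal policy. Adding independent centered exploration noise does not help either, since by Jensen's inequality it cannot lower the cost of an affine policy.

**Corollary 4.2** (Rigidity)**.**

(i) If $\dim\mathcal G<\operatorname{rank}B$, then no admissible affine policy is optimal at any risk level. This covers all bounded noise, and all non-Gaussian noise when $\operatorname{rank}B=d$.

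(ii) If $(A,B)$ is controllable and $\mu$ is not Gaussian, then there are only finitely many $\theta>0$ at which an admissible affine policy is optimal.

*Proof.* The proof is in §A.2. □

Under bounded noise, every stabilizing affine policy is admissible at every level. For a stabilizable system, part (i) then excludes all affine policies.

The finite set in part (ii) can be nonempty, even if the state matrix is invertible and one coordinate of the noise is a coin flip.

**Proposition 4.3** (An Exceptional Risk Level)**.** Consider the controllable system
$$A=\begin{pmatrix}1&-1/2\\3/4&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad Q=I,\qquad R=2.$$
Let $e=(g,z)^\top$, where $g$ is standard Gaussian and $z$ is any independent, bounded, centered, nonconstant variable. At $\theta=1/4$, the linear policy with gain $K=(2/3,\,-1/3)$ is admissible and optimal. At every other level, no admissible affine policy is optimal.

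*Proof.* The proof is in §A.3. □

Finally, the failure of the inclusion can be arbitrarily costly.

**Proposition 4.4** (Infinite Loss)**.** Let $d=1$, $A=-1$, $B=Q=R=1$, and $e=|g|-\mathbb E|g|$ with $g$ standard Gaussian. For $4/7<\theta<3/5$, the game with $\Phi=\Psi$ is solvable, every affine policy has infinite cost, and a piecewise linear policy has finite cost.

*Proof.* The proof is in §A.4. □

## 5 Conclusion

For admissible policies, the LQ game solves RSRL exactly when the noise is Gaussian along the response subspace. For a controllable system, this means that the noise is fully Gaussian, except at finitely many risk levels. The characterization does not cover singular state matrices or policies exactly at their breakdown level.

## A Proof of the Main Results

We use two lemmas, which are proved in §C. The first is the standard description of the stable solutions of a Hamiltonian system.

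**Lemma A.1.** Suppose that the game is solvable. Every bounded sequence $(\xi_t,p_t)_{t\ge0}$ with
$$\xi_{t+1}=A\xi_t+(\theta\Phi-BR^{-1}B^\top)p_{t+1},\qquad p_t=Q\xi_t+A^\top p_{t+1}\tag{A.1}$$
satisfies $p_t=P\xi_t$. In particular, $P$ is unique.

The second turns one affine directional derivative into a Gaussian direction and a new affine directional derivative.

**Lemma A.2** (Propagation)**.** Let $V,W$ be as in Proposition 3.1. If $\partial_sW(y)=p^\top y+a$ for all $y$, then
$$p\in\mathcal G\qquad\text{and}\qquad\partial_{s+\Psi p}V(x)=p^\top x+a\ \text{ for all }x.$$

### A.1 Proof of Theorem 4.1

We normalize $\theta=1$. For both choices of $\Phi$, we have $\Phi p=\Psi p$ on $\mathcal G$.

**Solvability.** Let $C=\Psi N$, and choose $\theta'>1$ with $J_{\theta'}(\pi)<\infty$. Fix $T$ and sequences $v_t,\xi_t$ as in the definition of $\gamma(K)$. Shifting each $e_t$ by $rCv_t$ moves $x_t$ by $r\xi_t$. By (3.1), the shift has relative entropy $r^2\sum_t|v_t|^2/2$. Entropy duality gives
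$$\infty>\log\mathbb E\exp\Big(\theta'\sum_{t<T}\ell(x_t)\Big)\ge\frac{r^2}2\sum_{t<T}\big(\theta'c(\xi_t,-K\xi_t)-|v_t|^2\big)-O(r).$$
Letting $r\to\infty$ yields $\gamma(K)\le1/\theta'<1$. Lemma 2.3 proves (i).

**Necessity.** Suppose that $\pi$ is optimal. By Proposition 3.2, $\psi\equiv0$ and $y(\cdot)$ is an affine bijection. Let $\mathcal X$ be the subspace of all $\xi$ for which $\partial_\xi V$ is affine, and write
$$\partial_\xi V(x)=p(\xi)^\top x+a(\xi).$$
The maps $p(\cdot)$ and $a(\cdot)$ are linear.

*Step 1: $\mathcal X$ carries the Hamiltonian dynamics.* For $\xi\in\mathcal X$, differentiating (3.3) gives
$$(\partial_{F\xi}W)(y(x))=\partial_\xi V(x)-\xi^\top Qx+(K\xi)^\top R\pi(x).\tag{A.2}$$
Hence $\partial_{F\xi}W(y)=p'^\top y+a'$ for some $p',a'$ that depend linearly on $\xi$. By Lemma A.2,
$$p'\in\mathcal G,\qquad \Gamma\xi:=F\xi+\Phi p'\in\mathcal X,\qquad p(\Gamma\xi)=p',\qquad a(\Gamma\xi)=a'.\tag{A.3}$$
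Differentiating $\psi\equiv0$ along $\xi$ gives $RK\xi=B^\top p'$. Using this to compare coefficients in (A.2), we obtain
$$p(\xi)=Q\xi+A^\top p',\qquad a(\xi)=a'.$$
Thus $(\Gamma^t\xi,p(\Gamma^t\xi))$ solves (A.1), and $a(\Gamma^t\xi)$ is constant in $t$.

*Step 2: These dynamics are stable.* Put $\xi'=\Gamma\xi$. By (A.3), $V(x+\xi')-V(x)-p'^\top x$ is constant in $x$. Since $F\xi=\xi'-\Psi p'$, applying (3.1) with $-p'$ gives, for $f\ge0$,
$$\mathbb E\big[f(y+F\xi+e)\exp V(y+F\xi+e)\big]\ \propto\ \mathbb E\big[f(y+\xi'+e)\exp V(y+e)\big],$$
with a factor independent of $f$. So $\kappa_{y+F\xi}$ is the translate of $\kappa_y$ by $\Gamma\xi$.

It follows that the twisted chain started at $\xi$ has the law of the twisted chain started at $0$, translated by $\Gamma^t\xi$ at time $t$. By (3.4),
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}|\Gamma^t\xi|^2\le4c_0\qquad\text{for all }\xi\in\mathcal X.$$
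The left side is homogeneous of degree two in $\xi$, so it is zero. Hence $\Gamma$ has no eigenvalue of modulus at least one. Step 1 and Lemma A.1 now give $a(\xi)=0$ and $p(\xi)=P\xi$ on $\mathcal X$.

*Step 3: Identification of the policy.* Let $b\in\operatorname{range}B$. Since $\psi\equiv0$, the derivative $\partial_bW$ is affine, say $p^\top y+a$. Lemma A.2 gives $p\in\mathcal G$ and $b+\Phi p\in\mathcal X$. By Step 2, $a=0$ and $p=P(b+\Phi p)$, which means $p=Mb$. Therefore
$$Mb\in\mathcal G,\qquad P^{-1}Mb\in\mathcal X,\qquad B^\top\nabla W(y)=B^\top My.\tag{A.4}$$
The equation $\psi\equiv0$ now reads $R\pi(x)+B^\top M(Ax+B\pi(x))=0$. Thus $\pi(x)=-K^*x$.

Likewise, (A.3) gives $p'=P(F\xi+\Phi p')$, so $p'=MF\xi=PH\xi$ and $\Gamma\xi=H\xi$. Hence $H\mathcal X\subseteq\mathcal X$ and $PH\mathcal X\subseteq\mathcal G$. Together with (A.4), this proves $\mathcal R\subseteq\mathcal G$.

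**Sufficiency.** Suppose that $\pi(x)=-K^*x$ and $\mathcal R\subseteq\mathcal G$. For $p\in\mathcal G$, apply (3.1) with $rp$ to $f(e)=\exp V(y+e)$. Both sides are finite for all $r$. Differentiating at $r=0$ gives the Stein identity
$$\int p^\top x\,\kappa_y(dx)=p^\top y+\partial_{\Psi p}W(y).\tag{A.5}$$

Fix $b\in\operatorname{range}B$ and take $\xi_t,p_t$ from (3.2). Put $s_0=b$ and $s_t=F\xi_t$ for $t\ge1$. By (2.1), (2.2), and $p_t\in\mathcal G$,
$$\xi_t=s_{t-1}+\Psi p_t,\qquad p_t=(Q+K^\top RK)\xi_t+F^\top p_{t+1}\qquad(t\ge1).$$
Define $f_t(x)=\partial_{\xi_t}V(x)-p_t^\top x$. Equations (3.4) and (A.5) give
$$\int f_{t+1}\,d\kappa_y=\partial_{s_t}W(y)-p_{t+1}^\top y\qquad(t\ge0).\tag{A.6}$$
For $t\ge1$ and $y=Fx$, differentiating (3.3) shows that the right side equals $f_t(x)$. Consequently,
$$|f_1(x)|=\big|\widetilde{\mathbb E}_xf_{T+1}(x_T)\big|\le c_0|\xi_{T+1}|\big(1+\widetilde{\mathbb E}_x|x_T|\big).$$
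This tends to zero by (3.4), because $\xi_T$ decays exponentially. So $f_1\equiv0$, and (A.6) at $t=0$ gives $\partial_bW(y)=b^\top My$. Hence $\psi(x)=(-RK^*+B^\top MF)x=0$, and Proposition 3.2 shows that $\pi$ is optimal. □

### A.2 Proof of Corollary 4.2

Take $\Phi=\Psi_{\mathcal G}$. Part (i) follows because $\mathcal R$ contains $\operatorname{range}(MB)$ and $M$ is invertible.

For part (ii), Lemma 2.3 shows that the solvable levels form an interval $\Theta$ containing $0$. The Riccati equation can be written as
$$Q+A^\top(P^{-1}-\theta\Phi+BR^{-1}B^\top)^{-1}A-P=0.$$
Its derivative in $P$ is $X\mapsto H^\top XH-X$, which is invertible because $\rho(H)<1$. By the implicit function theorem and the uniqueness of $P$, the matrices $PH^jP^{-1}MB$ are analytic in $\theta$ on $\Theta$.

At $\theta=0$, we have $M=P$ and $H=A-BK^*$. Controllability then gives $\mathcal R=\mathbb R^d\ne\mathcal G$. By analyticity, the set $\{\theta\in\Theta:\mathcal R\subseteq\mathcal G\}$ contains no nondegenerate interval. This set is semialgebraic by the Tarski–Seidenberg theorem, so it is a finite union of points and intervals. It is therefore finite. □

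### A.3 Proof of Proposition 4.3

Here $\mathcal G=\operatorname{span}\{(1,0)^\top\}$, and we take $\Phi=\Psi_{\mathcal G}=\operatorname{diag}(1,0)$. At $\theta=1/4$, direct substitution verifies the Riccati equation with
$$P=\begin{pmatrix}5/2&-1\\-1&2\end{pmatrix},\quad M=\frac13\begin{pmatrix}20&-8\\-8&8\end{pmatrix},\quad K^*=\Big(\frac23,-\frac13\Big),\quad H=\begin{pmatrix}5/6&-2/3\\1/12&1/3\end{pmatrix}.$$
The eigenvalues of $H$ are $1/2$ and $2/3$. The vector $P^{-1}MB=(2,1)^\top$ is an eigenvector of $H$, and $P(2,1)^\top=(4,0)^\top$. Thus $\mathcal R=\mathcal G$.

By Lemma 2.3, $K^*$ is stabilizing and $\gamma(K^*)<4$. Split the trajectory into its responses to the two noise coordinates. Since $z$ is bounded, for each $\epsilon>0$ we have
$$\sum_{t<T}c(x_t,u_t)\le(1+\epsilon)\gamma(K^*)\sum_{t<T}g_t^2+c_0T.$$
Taking $\epsilon$ small shows that the policy is admissible. It is optimal by Theorem 4.1.

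Conversely, suppose that $\mathcal R\subseteq\mathcal G$ at some level $\theta$. In (3.2), take $b=B$ and write $p_t=(a_t,0)^\top$. Then $\xi_1=(1+\theta a_1,1)^\top$. The vector $p_2=M(A-BK^*)\xi_1$ is a multiple of $p_1=MB\neq0$, so $A\xi_1$ is a multiple of $B$. This forces $\theta a_1=1$. The equation $p_1=\xi_1+A^\top p_2$ then gives $a_2=2$ and $a_1=4$. Hence $\theta=1/4$. □

### A.4 Proof of Proposition 4.4

Let $m=\mathbb E|g|$, so that $\Psi=1-m^2<1/2$. The gain $K=-1$ has $\gamma(K)=2\Psi<1$. Hence the game is solvable for $\theta<1$.

**A nonlinear policy with finite cost.** Take $u=x$ for $x\le0$ and $u=2x/3$ for $x>0$. Then $y=-x+u$ satisfies $-|x|\le y\le0$. Writing $x_\pm$ for the positive and negative parts, we have
$$f(x):=\tfrac53x_+^2+2x_-^2=c(x,u)+2y^2.$$
For each $\epsilon>0$,
$$f(y+e)\le\tfrac53g^2+2(|y|+m)^2\le f(x)-(1-\epsilon)c(x,u)+\tfrac53g^2+c_0.$$
Summing gives $(1-\epsilon)\sum_{t<T}c(x_t,u_t)\le\frac53\sum_{t<T}g_t^2+c_0T$. The cost is thus finite for $\theta<3/5$.

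**Affine policies.** Suppose that an affine policy has finite cost. Then $F=-1-K$ lies in $(-1,1)$. Shifting $e$ by $a\ge0$ has relative entropy $a^2/2+am$. The solvability argument in §A.1 therefore gives
$$\theta(1+K^2)\sum_{t<T}\xi_t^2\le\sum_{t<T}v_t^2$$
whenever $\xi_0=0$, $\xi_{t+1}=F\xi_t+v_t$, and all $v_t\ge0$.

If $F\ge0$, a single impulse gives $\theta\le1/2$. If $F=-\phi$ with $0<\phi<1$, take $v=(1,0,1,0,\dots)$ and let $T\to\infty$. The state approaches the cycle $1/(1-\phi^2),\,-\phi/(1-\phi^2)$, so
$$\frac1\theta\ge\big(1+(1-\phi)^2\big)\frac{1+\phi^2}{(1-\phi^2)^2}\ge1+(1-\phi)^2+3\phi^2\ge\frac74.$$
Both cases contradict $\theta>4/7$. □

## B Policy Evaluation in the LQ Setting

Define the positive linear operator $\mathcal Tf(x)=\exp(\ell(x))\,\mathbb Ef(y(x)+e)$. Then $\mathcal T^T1(x)=\mathbb E_x\exp\sum_{t<T}\ell(x_t)$, which is nondecreasing in $T$.

### B.1 Proof of Proposition 3.1

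**A Lyapunov function.** Choose $1<\beta<\beta'$ with $J_{\beta'}(\pi)<\infty$, and choose $\alpha>\beta'J_{\beta'}(\pi)/2$. Put
$$Z(x)=\sum_{T\ge0}\exp(-\alpha T)\,\mathbb E_x\exp\Big(\beta\sum_{t<T}\ell(x_t)\Big)\ge1.$$
Displacing the state by $z$ displaces it by $F^tz$ after $t$ steps. Moreover, $\beta\ell(x+z)\le\beta'\ell(x)+c_0|z|^2$. Comparison with the trajectory from $0$ therefore gives
$$\log Z(x)\le c_0(1+|x|^2),\qquad\log\mathbb EZ(y+e)\le c_0(1+|y|^2).\tag{B.1}$$
For the second bound, the displacement is $y-Bk$ at time $1$. In particular, $Z\in\mathcal M$.

By the Markov property, $\exp(\beta\ell(x))\,\mathbb EZ(y(x)+e)=\exp(\alpha)(Z(x)-1)$. Hence, for some $\delta>0$ and some ball $D$,
$$\mathcal TZ(x)\le\exp(\alpha-\delta|x|^2)Z(x)\le\tfrac12Z(x)+c_0\mathbf 1_D(x).\tag{B.2}$$

**An eigenfunction.** Write $\|f\|=\sup|f|/Z$. The sequence $\|\mathcal T^TZ\|$ is submultiplicative and bounded below by $1/Z(0)$. It thus has a finite exponential growth rate $\lambda_0\ge0$. For $r>\lambda_0$, let
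$$f_r=\sum_{T\ge0}\exp(-rT)\,\mathcal T^TZ\in\mathcal M,\qquad n_r=\|f_r\|.$$
We have $Z\le f_r\le n_rZ$ and
$$\mathcal Tf_r=\exp(r)(f_r-Z)\le\exp(r)(1-1/n_r)f_r.$$
Iterating gives $\exp(\lambda_0)\le\exp(r)(1-1/n_r)$. Hence $n_r\to\infty$ as $r\downarrow\lambda_0$.

Let $h_r=f_r/n_r$. By (B.2),
$$h_r(x)/Z(x)\le1/n_r+\exp(\alpha-\delta|x|^2).$$
Since $\|h_r\|=1$, for $r$ near $\lambda_0$ there are points $x_r$ in a fixed ball with $h_r(x_r)\ge1/2$. Log-convexity gives
$$\frac1{4Z(2x_r-x)}\le h_r(x)\le Z(x).$$
The convex functions $\log h_r$ are thus locally uniformly bounded. Along a subsequence, they converge locally uniformly to a convex function $V\le\log Z$. Then $h=\exp V$ belongs to $\mathcal M$, and dominated convergence gives $\mathcal Th=\exp(\lambda_0)h$.

Since $Z\ge1$, we have $\lambda\le\lambda_0$. Iterating (B.2) gives
$$\exp(\lambda_0T)h\le\mathcal T^TZ\le Z+2c_0\mathcal T^T1,$$
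so $\lambda=\lambda_0$. This proves (3.3). The bounds on $V$ and $\nabla V$ follow from convexity and (B.1), which also gives $\exp W\in\mathcal M$. The first identity in (3.4) follows by writing $h$ as a mixture of exponentials and applying Fubini's theorem.

**The twisted chain.** Let $U=\log(Z/h)$, so that $0\le U(x)\le c_0(1+|x|^2)$. By Jensen's inequality and (B.2),
$$\int U\,d\kappa_{y(x)}\le\log\frac{\mathcal TZ(x)}{\mathcal Th(x)}\le U(x)+\alpha-\delta|x|^2.$$
Summing along the chain proves the moment bound in (3.4). □

### B.2 Proof of Proposition 3.2

**Sufficiency.** Suppose that $\psi\equiv0$. Differentiating (3.3) gives $\nabla V(x)=Qx+A^\top\nabla W(y(x))$.

Run $\pi$ and an arbitrary policy $\pi'$ on the same noise. Denote their trajectories by $(x_t,u_t)$ and $(x_t',u_t')$, and put $\Delta_t=x_t'-x_t$. By convexity,
$$\tfrac12c(x_t',u_t')-\ell(x_t)\ge\Delta_t^\top Qx_t+(u'_t-u_t)^\top Ru_t=\Delta_t^\top\nabla V(x_t)-\Delta_{t+1}^\top\nabla W(y(x_t)).\tag{B.3}$$
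Reweight the first $T$ noise variables by the density
$$\exp\Big(\sum_{t<T}\ell(x_t)+V(x_T)-V(0)-\lambda T\Big).$$
Under the new measure, $(x_t)_{t\le T}$ is the twisted chain. The vector $\Delta_{t+1}$ is determined before $e_t$ is drawn. By (3.4), the expectations of the right side of (B.3) therefore telescope. Jensen's inequality yields
$$\begin{aligned}\log\mathbb E\exp\Big(\frac12\sum_{t\le T}c(x_t',u_t')\Big)&\ge\lambda T+V(0)+\widetilde{\mathbb E}\Big[\tfrac12x_T'^\top Qx_T'-\Delta_T^\top\nabla V(x_T)-V(x_T)\Big]\\&\ge\lambda T-c_0\big(1+\widetilde{\mathbb E}|x_T|^2\big).\end{aligned}$$
The last step minimizes over $x_T'$. We have assumed here that $\widetilde{\mathbb E}\sum_{t\le T}c(x'_t,u'_t)<\infty$; otherwise Jensen's inequality makes the left side infinite. Since $\liminf_T\widetilde{\mathbb E}|x_T|^2<\infty$ by (3.4), we obtain $J_1(\pi')\ge2\lambda$.

**Necessity on the stationary support.** Suppose that $\pi$ is optimal. Let $\Omega$ be the support of its stationary law, which is the law of $\sum_{j\ge0}F^j(Bk+e_j)$. We claim that $\psi=0$ on $\Omega$.

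Suppose not. The vector $\psi(x)$ is the gradient of $u\mapsto\frac12c(x,u)+W(Ax+Bu)$ at $\pi(x)$. Hence there are a vector $w$, a small ball $O$ centered in $\Omega$, and $\eta>0$ such that the policy $\pi'=\pi+w\mathbf 1_O$ satisfies
$$\mathcal Sh\le h-\eta\mathbf 1_O.$$
Here $h=\exp V$, and $\mathcal S$ is $\exp(-\lambda)$ times the operator $\mathcal T$ for $\pi'$. By (B.1) and (B.2), after enlarging $D$, we also have $\mathcal SZ\le Z/2+c_1\mathbf 1_D$ for some $c_1>0$.

Under $\pi$, the initial state contributes $F^nx$ to $x_n$, and the remainder converges in law to the stationary distribution. So, for some $n$, the probability that $x_n\in O$ is bounded away from zero over initial states in $D$. The two policies agree until they reach $O$, and costs are nonnegative. Thus $\sum_{j=0}^n\mathcal S^j\mathbf 1_O\ge c_2\mathbf 1_D$ for some $c_2>0$. Define
$$f=\sum_{j=0}^n\mathcal S^jh+\epsilon Z,\qquad\epsilon=\eta c_2/c_1.$$
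Then $\mathcal Sf\le f-\epsilon Z/2$ and $\epsilon\le f\le(n+1+\epsilon)Z$. Hence $\mathcal Sf\le qf$ for some $q\in(0,1)$. This gives $J_1(\pi')\le2\lambda+2\log q<J_1(\pi)$, a contradiction.

**Extension to all states.** Fix $e^\circ\in\operatorname{supp}\mu$. The set $\mathcal D=\operatorname{supp}\mu-e^\circ$ contains $0$ and spans $\mathbb R^d$, since $\Psi\succ0$. Put
$$x^\circ=(I-F)^{-1}(Bk+e^\circ),\qquad\Omega_0=\Big\{x^\circ+\sum_{j<n}F^jz_j:\ n\ge0,\ z_j\in\mathcal D\Big\},\qquad E=\operatorname{range}F^d.$$
The closed set $\Omega$ is invariant under $x\mapsto y(x)+e$ for each $e\in\operatorname{supp}\mu$. It therefore contains $x^\circ$, and then $\Omega_0$.

**Lemma B.1.** A real-analytic function on $\mathbb R^d$ that vanishes on $\Omega_0$ vanishes on $\Omega_0+E$.

The lemma is proved in §C.3. Since $\psi$ is analytic, it remains to show that $F$ is invertible, for then $E=\mathbb R^d$.

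Otherwise, let $j\ge0$ be the largest index with $\operatorname{range}F^j\ne E$, and choose $z\in\mathcal D$ with $F^jz\notin E$. Since $F^{j+1}z\in E=FE$, there is a $z'\in E$ such that $v=F^jz-z'$ is nonzero and $Fv=0$. Both $x^\circ$ and $x^\circ+v$ lie in $\Omega_0+E$, so
$$0=\psi(x^\circ)-\psi(x^\circ+v)=RKv.$$
Then $Av=Fv+BKv=0$, contradicting the invertibility of $A$. □

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma A.1

Put $Y=\theta\Phi-BR^{-1}B^\top$. By (2.2), $H=A+YPH$. Transposing (2.1) gives $P=Q+H^\top PA$. Hence
$$p_t-P\xi_t=A^\top p_{t+1}-H^\top P(\xi_{t+1}-Yp_{t+1})=H^\top(p_{t+1}-P\xi_{t+1}).$$
Iterating, boundedness and $\rho(H)<1$ give $p_t=P\xi_t$. For a second solution $(P',H')$, apply this to $(H'^t\xi,P'H'^t\xi)$ to obtain $P'=P$. □

### C.2 Proof of Lemma A.2

For a nonzero positive measure $\omega$, define
$$L_\omega(x)=\int\exp\big(\tfrac12(x+z)^\top Q(x+z)\big)\,\omega(dz),\qquad\Lambda_\omega(\tau)=\log\int\exp(\tau^\top z)\,\omega(dz).$$
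By (3.3), $\exp V(x)$ is $\exp(\frac12x^\top Qx)$ times a member of $\mathcal M$. Completing the square gives a finite measure $\nu$ with
$$\exp V=L_\nu,\qquad\exp W=L_{\nu*\mu}.$$

**A Fourier identity.** Suppose that $L_\omega$ is finite everywhere. Then it extends to an entire function, and
$$f(w):=L_\omega(iw)=\exp(-\tfrac12w^\top Qw)\int\exp\big(iw^\top Qz+\tfrac12z^\top Qz\big)\,\omega(dz)$$
is a Schwartz function. A Gaussian integral gives
$$\widehat f(\tau)=\int\exp(-i\tau^\top w)f(w)\,dw=c_0\exp\big(\Lambda_\omega(\tau)-\tfrac12\tau^\top Q^{-1}\tau\big).$$
By analytic continuation, $\partial_sL_\omega=(p^\top x+a)L_\omega$ is equivalent to $-i\partial_sf=(ip^\top w+a)f$. Taking Fourier transforms, this is equivalent to $s^\top\tau\,\widehat f=-\partial_p\widehat f+a\widehat f$. Therefore
$$\partial_s\log L_\omega(x)\equiv p^\top x+a\quad\Longleftrightarrow\quad\partial_p\Lambda_\omega(\tau)\equiv a+(Q^{-1}p-s)^\top\tau.\tag{C.1}$$

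**Splitting the convolution.** The hypothesis and (C.1) give
$$\partial_p(\Lambda_\nu+\Lambda)(\tau)=a+(Q^{-1}p-s)^\top\tau.\tag{C.2}$$
Fix $\tau$. Draw $z$ and $e$ independently from the normalized exponential tilts of $\nu$ and $\mu$ by $\tau$. By (C.2), $p^\top z+p^\top e$ is Gaussian with variance $\sigma^2=p^\top(Q^{-1}p-s)$.

Cramér's theorem (1936) states that if a sum of two independent real random variables is Gaussian, then both summands are Gaussian. Hence
$$\Lambda(\tau+rp)=\Lambda(\tau)+r\,\partial_p\Lambda(\tau)+\tfrac12r^2q(\tau),\qquad0\le q(\tau)\le\sigma^2,$$
for all $r$ and $\tau$.

The left side is convex in $\tau$. Dividing by $r^2$ and letting $r\to\infty$ shows that $q$ is convex. Since $q$ is bounded on $\mathbb R^d$, it is constant. Then $\Lambda+r\,\partial_p\Lambda$ is convex for every real $r$, so $\partial_p\Lambda$ is affine. As $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=\Psi$, we conclude that $p\in\mathcal G$.

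Subtracting $\partial_p\Lambda(\tau)=\tau^\top\Psi p$ from (C.2) gives
$$\partial_p\Lambda_\nu(\tau)=a+(Q^{-1}p-s-\Psi p)^\top\tau.$$
Applying (C.1) to $\nu$ yields $\partial_{s+\Psi p}V(x)=p^\top x+a$. □

### C.3 Proof of Lemma B.1

Let $\mathcal I$ be the space of real-analytic functions on $\mathbb R^d$ that vanish on $\Omega_0$. Define the subspace
$$\mathcal N=\{v:\ \partial_vf\in\mathcal I\text{ for all }f\in\mathcal I\}.$$
For $f\in\mathcal I$, $x\in\Omega_0$, and $v\in\mathcal N$, all derivatives of $r\mapsto f(x+rv)$ vanish at $0$. So every $f\in\mathcal I$ vanishes on $\Omega_0+\mathcal N$, and it suffices to show that $E\subseteq\mathcal N$.

Suppose not, and fix a basis of $\mathbb R^d$ contained in $\mathcal D$. Since $\operatorname{range}F^j\supseteq E$, for each $j$ there is a basis vector $z_j$ with $F^jz_j\notin\mathcal N$. Let $v_j$ be the orthogonal projection of $F^jz_j$ onto $\mathcal N^\perp$. Then $v_j\neq0$ and $v_j\to0$. Let $v\in\mathcal N^\perp$ be a limit point of $v_j/|v_j|$.

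For each $x\in\Omega_0$, we have $x+F^jz_j\in\Omega_0$ for all large $j$. Hence $f(x+v_j)=f(x)=0$ for every $f\in\mathcal I$, which gives $\partial_vf(x)=0$. Thus the unit vector $v$ lies in both $\mathcal N$ and $\mathcal N^\perp$, a contradiction. □
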